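# Blind Reconstruction of Linear Codes at Low Noise: A Lifted-Subspace Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver observes noisy, uniformly random codewords of a binary linear code of length $n$ and must find the code without a list of candidates. When all parity checks are dense, searching for them one at a time amounts to learning parity with constant noise, even if a word has only a few errors. We give two decoders that avoid this search by computing ranks of the received words after a lift to low-degree monomials.

The first decoder applies to every code sequence with limiting rate in $(0,1)$ and a positive erasure threshold. On a binary symmetric channel with crossover probability $p$ below a constant depending on these two parameters, it recovers the code exactly in time $\mathrm{poly}(n)(1/p)^{O(np)}$. This is polynomial for $p=O(1/n)$ and subexponential whenever $p\to0$. Assuming the exponential hardness of decisional decoding of random codes, the exponent is optimal up to a factor $O(\log(1/p))$.

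The second decoder allows $t$ adversarial errors in every word. For every code of minimum distance greater than $8t$, it recovers all transmitted words outside a common set of fewer than $10t$ coordinates, in time $2^{O(t\log^2(n/t))}$. The time is polynomial when $t$ is fixed and the distance is linear in $n$. For both decoders, the number of received words obeys the same bound as the time.

## I. Introduction

In *blind identification of channel codes*, a receiver infers the transmitter's code from noisy codewords alone. Singh, Krishnan and Yardi [1] ask for a method that covers general codes, runs efficiently and has provable guarantees. They connect the problem to subspace coding [8], and observe that the subspace distance cannot be used directly because a sparse error matrix may have large rank. Their remedy is to denoise the received words with a syndrome table for each candidate code. This requires a short list of candidates and a decoder for each of them.

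We study the case with no list, also called *code reconstruction*. Its worst-case formulation is NP-hard [2]. Existing general methods look for individual parity checks and are fast when some checks are sparse. If the dual distance is linear in $n$ and a word has $t$ errors on average, for a large constant $t$, the best bound we know from that approach is $2^{O(n/\log n)}$. We obtain polynomial time by measuring rank after a nonlinear lift. The contributions and organization are as follows.

- Section II gives the model, reviews earlier work and introduces the lift.
- Section III treats the binary symmetric channel (BSC). Theorem 1 gives a finite-length condition for exact recovery. For codes with limiting rate in $(0,1)$ and a positive erasure threshold, and small enough $p$, it gives time $\mathrm{poly}(n)(1/p)^{O(np)}$ (Corollary 1). This includes all asymptotically good codes. For codes achieving erasure capacity, the degree of the lift is asymptotically the least with which this decoder works (Proposition 2). Proposition 3 gives a conditional lower bound for all algorithms.
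- Section IV treats $t$ adversarial errors per word, so that no received word need be correct. For any code of distance greater than $8t$, we turn such errors into errors confined to fewer than $10t$ columns, without knowing the code (Theorem 2 and Corollary 2). The time is $2^{O(t\log^2(n/t))}$. For random codes of fixed rate and small enough $t/n$, it improves to $(n/t)^{O(t)}$, with fewer than $25t$ columns. A loss of $t$ columns is unavoidable.

*Notation:* We write $|x|$ for Hamming weight, $B_t$ for the set of words of weight at most $t$, and $\mathbf 1_i$ for the $i$th unit vector. Put $V(n,d)=\sum_{j\le d}\binom nj$, which is zero for $d<0$. The row space of a matrix $A$ is $\langle A\rangle$. The subspace distance is $d_s(U,W)=\dim(U+W)-\dim(U\cap W)$.

## II. System Model and Preliminaries

Let $\mathcal C\subset\mathbb F_2^n$ be an unknown linear code of dimension $k$, where $1\le k<n$. It has a generator matrix $X$ and a parity-check matrix $H$ with $m=n-k$ rows. The receiver sees
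$$Y=AX+E,$$
where $A\in\mathbb F_2^{N\times k}$ is uniform. The rows of $AX$ and $Y$ are $c_i$ and $y_i$. In Section III, the entries of $E$ are independent $\mathsf{Ber}(p)$ variables, independent of $A$, with $0<p<1/2$. In Section IV, $E$ is any matrix with rows of weight at most $t$, and may depend on $AX$.

### A. Code Reconstruction: Literature Review

Cluzeau and Tillich [3] study how many words reconstruction requires. The algorithms of [2], [4], [5], [6] search for a vector $h$ such that $Yh^T$ has low weight. If the dual distance is $\Omega(n)$ and $p=\Theta(1/n)$, every nonzero check fails on a constant fraction of the rows. Finding one check in isolation is then a problem of learning parity with constant noise (LPN), for which the best known time is $2^{O(n/\log n)}$ [7].

The closest techniques come from learning theory and cryptography. Hardt and Moitra [9] use linear dependencies to find a real subspace among outliers in general position. Bhaskara et al. [10] tolerate more outliers by taking tensor powers. Over $\mathbb F_2$, Chen, De and Vijayaraghavan [11] use the monomial lift to learn a mixture of uniform distributions on two nested subspaces. A similar rank attack, attributed to Raz, is known for the noisy-subspace problem of [12]. Arora and Ge [13] use linearization for parities with structured noise. We take the lift from these works.

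Their guarantees do not cover the present channels. On the BSC, erroneous words concentrate on a few cosets of $\mathcal C$, and these cosets themselves have small lifted rank. Proposition 1 controls all such dependencies, using a weighted form of an inequality of Samorodnitsky [14]. With adversarial errors there may be no correct words to find. There we build an approximate encoder from the data and apply the self-correction of Blum, Luby and Rubinfeld [15].

### B. Lifted Subspaces

The degree-$d$ *lift*, or Veronese image, of $x\in\mathbb F_2^n$ is
$$v_d(x)=\Big(\prod_{i\in\alpha}x_i\Big)_{\alpha\subseteq[n],\ |\alpha|\le d}.$$
For a set $Q$ of words, define
$$\mathrm{rk}_d(Q)=\dim\operatorname{span}v_d(Q),\qquad \mathrm{cl}_d(Q)=\{x:v_d(x)\in\operatorname{span}v_d(Q)\}.$$
Equivalently, $\mathrm{rk}_d(Q)$ is the dimension of the space of functions on $Q$ given by polynomials of degree at most $d$. The closure $\mathrm{cl}_d(Q)$ is the common zero set of all such polynomials that vanish on $Q$. We use three elementary facts.

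- **(F1)** The function $\mathrm{rk}_d$ is monotone and submodular, since it is the rank function of a set of vectors.
- **(F2)** An affine map $\phi$ satisfies $\phi(\mathrm{cl}_d Q)\subseteq\mathrm{cl}_d(\phi Q)$, and it preserves $\mathrm{rk}_d$ if it is injective. This holds because affine substitutions do not raise degree.
- **(F3)** The words of $B_d$ have independent lifts. Indeed, the monomial indexed by the support of $z$ equals $1$ at $z$ and vanishes on every other word of weight at most $|z|$.

From now on $1\le d\le n$, and
$$D=V(n,d)=\mathrm{rk}_d(\mathbb F_2^n),\qquad r=V(k,d)=\mathrm{rk}_d(\mathcal C).$$
Linear subspaces equal their closures, because parity checks have degree one. The following bound is known (see [16]).

**Lemma 1.** *Every $Q\subseteq\mathcal C$ satisfies $|Q|/|\mathcal C|\le\mathrm{rk}_d(Q)/r$.*

*Proof.* Take a set $Q_0$ of $r$ codewords with independent lifts. By (F2), $|(Q_0+c)\cap Q|\le\mathrm{rk}_d(Q)$ for every $c\in\mathcal C$. Average over $c$. ∎

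## III. A New Decoder for the BSC

The improved decoder of [1] minimizes a subspace distance over subsets of rows, which it samples at random. We also choose a subset of rows. Our objective involves no candidate code and can be minimized exactly. For $T\subseteq[N]$, write $Y_T=\{y_i:i\in T\}$.

**Definition 1** (Lifted Subspace Discrepancy). For $\lambda>0$, let
$$\Delta_\lambda(T)=\lambda\,\mathrm{rk}_d(Y_T)+N-|T|.$$

**Algorithm 1.** *Input:* $Y$, a degree $d$ and a rational margin $\gamma\in(0,1)$.

1. Compute $\hat L=\max_{T\ne\emptyset}|T|/\mathrm{rk}_d(Y_T)$, and put $\lambda=(1-\gamma/2)\hat L$.
2. Find a minimizer $\hat T$ of $\Delta_\lambda$.
3. Return $\hat{\mathcal C}=\operatorname{span}Y_{\hat T}$.

*Complexity:* A submodular function can be minimized in polynomial time given an evaluation oracle [17]. Here the oracle is Gaussian elimination. Further, $\hat L$ is the least fraction $x$ with numerator and denominator in $[N]$ such that $\min_T(x\,\mathrm{rk}_d(Y_T)-|T|)\ge0$. So, for fixed $\gamma$, the algorithm runs in deterministic time $\mathrm{poly}(N,D)$.

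### A. Rank and Probability of Unions of Cosets

We show that enlarging $\mathcal C$ costs more in rank than it gains in probability. Both quantities are compared with one generating function. For nonempty $S\subseteq\mathbb F_2^m$, put
$$g_j(S)=\mathrm{rk}_j(S)-\mathrm{rk}_{j-1}(S),\qquad Z_x(S)=\sum_{j=0}^m g_j(S)x^j,$$
with $\mathrm{rk}_{-1}=0$. Note that $g_0(S)=1$, and that $g_1(S)\ge1$ if $|S|\ge2$.

**Lemma 2.** *(a) The ratio $g_j(S)/\binom mj$ is nonincreasing in $j$.*

*(b) If an injective affine map sends $S'\subseteq\mathbb F_2^l$ into $S$, then $\sum_{z\in S'}x^{|z|}\le Z_x(S)$ for $0\le x<1$.*

*Proof.* (a) Order the multilinear monomials by degree and then lexicographically. Call a monomial *standard* if its restriction to $S$ is not a linear combination of earlier ones. There are $g_j$ standard monomials of degree $j$. Multiplying a relation by a new variable shows that multiples of nonstandard monomials are nonstandard. Counting pairs of standard monomials that differ by one variable therefore gives $(j+1)g_{j+1}\le(m-j)g_j$.

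(b) By (F2) and (F3), $\mathrm{rk}_j(S)\ge|S'\cap B_j|$. Multiply by $(1-x)x^j$ and sum over $j\ge0$. ∎

Define $\beta>0$ by
$$(1+\beta)^m=D/r.\tag{1}$$

**Lemma 3.** *We have $\beta\le1$, and every nonempty set $S$ of syndromes satisfies*
$$\mathrm{rk}_d(H^{-1}S)\ge r\,Z_\beta(S).$$

*Proof.* A linear change of coordinates turns $H^{-1}S$ into $\mathbb F_2^k\times S$. A function on this set has a unique expansion $\sum_\alpha u^\alpha f_\alpha(s)$. It has a representative of degree at most $d$ exactly when each $f_\alpha$ has one of degree at most $d-|\alpha|$. With $\rho_j=V(k,d-j)/r$, this gives
$$\mathrm{rk}_d(H^{-1}S)=\sum_{i\le d}\binom ki\mathrm{rk}_{d-i}(S)=r\sum_j g_j(S)\rho_j.$$
Taking $S=\mathbb F_2^m$ yields
$$\sum_j\binom mj\rho_j=D/r=\sum_j\binom mj\beta^j.\tag{2}$$
Since $\rho_j\le1$, we get $\beta\le1$.

Partial sums of binomial coefficients form a log-concave sequence, and $\rho_0=1$. Hence $\rho_j^{1/j}$ is nonincreasing for $j\ge1$. There is therefore $j_0\in\{0,\dots,m\}$ such that $\rho_j\ge\beta^j$ for $j\le j_0$ and $\rho_j\le\beta^j$ for $j_0<j\le m$. Put $\varphi_j=g_j(S)/\binom mj$. By (2),
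$$\sum_jg_j(S)(\rho_j-\beta^j)=\sum_j(\varphi_j-\varphi_{j_0})\binom mj(\rho_j-\beta^j).$$
Every term on the right is nonnegative by Lemma 2(a). ∎

The probability bound depends on the code only through its behaviour under erasures. For $I\subseteq[n]$, let $\nu(I)$ be the dimension of the subcode supported on $I$. For $0<\varepsilon\le1$, let $\nu_\varepsilon=\mathbb E\,\nu(I)$, where $I$ contains each coordinate independently with probability $\varepsilon$. This is the expected number of information bits lost on the erasure channel $\mathrm{BEC}(\varepsilon)$. Put
$$\mu=(1-p)^n,\qquad \tau=(1-p)^{-1/\varepsilon}-1.\tag{3}$$
Let $P$ be the distribution of one received word.

**Lemma 4.** *If $\tau<1$, every nonempty set $S$ of syndromes satisfies*
$$P(H^{-1}S)\le\mu(1+\tau)^{\nu_\varepsilon}Z_\tau(S).$$

*Proof.* Let $\theta=p/(1-p)$, so that $1+\theta=(1+\tau)^\varepsilon$. Define commuting operators on real functions by $(K_i^xf)(z)=f(z)+xf(z+\mathbf 1_i)$. Write $\|\cdot\|$ for the maximum norm. We claim that, for $f\ge0$,
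$$\|K_i^\theta f\|\le\|f\|^{1-\varepsilon}\|K_i^\tau f\|^\varepsilon.\tag{4}$$
The concave function $(1+\tau x)^\varepsilon$ agrees with $1+\theta x$ at $x=0$ and $x=1$, so it is at least as large between them. Suppose $f$ takes values $u\ge w$ on a pair $\{z,z+\mathbf 1_i\}$. The larger value of $K_i^\theta f$ on this pair is then $u+\theta w\le u^{1-\varepsilon}(u+\tau w)^\varepsilon$. This proves (4).

Now let $f$ be the indicator of $H^{-1}S$. Applying (4) to one coordinate at a time, as in [14], gives
$$\ln\Big\|\prod_{i=1}^nK_i^\theta f\Big\|\le\mathbb E_I\ln\Big\|\prod_{i\in I}K_i^\tau f\Big\|.\tag{5}$$
The function on the left takes the value $P(H^{-1}S)/\mu$ at zero.

Given $I$, choose a maximal $I'\subseteq I$ indexing independent columns of $H$. Then $|I\setminus I'|=\nu(I)$, and each operator indexed by $I\setminus I'$ multiplies the norm by at most $1+\tau$. For every $z$, the affine map $e\mapsto H(z+e)$ is injective on $\mathbb F_2^{I'}$. Lemma 2(b) gives
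$$\Big(\prod_{i\in I'}K_i^\tau f\Big)(z)=\sum_{e\in\mathbb F_2^{I'}:\ H(z+e)\in S}\tau^{|e|}\le Z_\tau(S).$$
The norm on the right of (5) is thus at most $(1+\tau)^{\nu(I)}Z_\tau(S)$, and the lemma follows. ∎

Let $\omega=P(\mathcal C)/r$ be the probability per unit of lifted rank in the code. Note that $\omega\ge\mu/r$.

**Proposition 1.** *Suppose $\nu_\varepsilon\le1$ and $(1+2\nu_\varepsilon)\tau\le(1-\gamma)\beta$. Then every $Q$ with $\mathcal C\subseteq Q\subseteq\mathbb F_2^n$ satisfies*
$$P(Q\setminus\mathcal C)\le(1-\gamma)\,\omega\,(\mathrm{rk}_d(Q)-r).$$

*Proof.* We must show that $\mathcal C$ maximizes $F(Q)=P(Q)-(1-\gamma)\omega\,\mathrm{rk}_d(Q)$ among sets containing $\mathcal C$. By (F1), $F$ is supermodular, so the union of all maximizers is a maximizer. Translation by a codeword preserves $F$. This union therefore has the form $H^{-1}S$ with $0\in S$.

If $S=\{0\}$, we are done. Otherwise $G=Z_\beta(S)-1\ge\beta$. Put $z=(\tau/\beta)G$. Since $\tau<\beta\le1$, we have $Z_\tau(S)\le1+z$ and $\tau\le z$. Also $(1+\tau)^{\nu_\varepsilon}\le1+\nu_\varepsilon\tau$. By Lemma 4 and $P(\mathcal C)\ge\mu$,
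$$
\begin{aligned}
P(H^{-1}S)-P(\mathcal C)&\le\mu\big[(1+\nu_\varepsilon\tau)(1+z)-1\big]\\
&\le\mu(1+2\nu_\varepsilon)z\\
&\le(1-\gamma)\,\omega\, rG.
\end{aligned}
$$
Lemma 3 gives $rG\le\mathrm{rk}_d(H^{-1}S)-r$. Hence $F(H^{-1}S)\le F(\mathcal C)$. ∎

### B. Guaranteed Identification

**Theorem 1.** *Let $\mathcal C$ be any binary linear $[n,k]$ code with $1\le k<n$, and let $0<\eta<1$. Suppose that for some $\varepsilon\in(0,1]$ the following hold, with $\beta$, $\mu$ and $\tau$ as in (1) and (3).*

1. *Erasure resilience: $\nu_\varepsilon\le1$.*
2. *Sufficient degree: $(1+2\nu_\varepsilon)\tau\le(1-\gamma)\beta$.*
3. *Sufficiently many words: $N\ge900\gamma^{-2}(n+\ln(1/\eta))\,r/\mu$.*

*Then, on $\mathrm{BSC}(p)$, Algorithm 1 returns $\mathcal C$ with probability at least $1-\eta$.*

*Proof.* Put $L=N\omega$, $\xi=\gamma/10$ and $T_0=\{i:y_i\in\mathcal C\}$. For $T\subseteq[N]$, let
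$$j(T)=\mathrm{rk}_d(Y_{T\cap T_0}),\qquad w(T)=\mathrm{rk}_d(\mathcal C\cup Y_T)-r.$$
Submodularity gives $\mathrm{rk}_d(Y_T)\ge j(T)+w(T)$. Also, $w(T)=0$ exactly when $T\subseteq T_0$. We first show that the following all hold with probability at least $1-\eta$.

- (a) $|T\cap T_0|\le(1+\xi)L\,j(T)$ for every $T$.
- (b) $|T\setminus T_0|\le(1-0.9\gamma)L\,w(T)$ for every $T$.
- (c) $|T_0|\ge(1-\xi)Lr$.
- (d) Every hyperplane of $\mathcal C$ contains at most $(1+\xi)Lr/2$ rows.

By the Chernoff bound, a binomial variable with mean at most $M$ exceeds its mean by more than $\xi M$ with probability at most $e^{-\xi^2M/3}$. The same bound holds for the lower tail. Condition 3 gives $q:=e^{-\xi^2L/3}\le e^{-3n}\eta$, so $2^nq\le\eta/10$.

For (a), there are at most $2^{nj}$ closures of rank $j$ inside $\mathcal C$. Since $P$ is constant on $\mathcal C$, Lemma 1 bounds the probability of each by $\omega j$. For (b), there are at most $2^{nw}$ closures of rank $r+w$ that contain $\mathcal C$. By Proposition 1, each has probability at most $(1-\gamma)\omega w$ outside $\mathcal C$. Apply the Chernoff bound with $M=Lj$ and $M=Lw$, respectively. Each of (a) and (b) then fails with probability at most $\sum_{j\ge1}(2^nq)^j\le\eta/9$. Since $r\ge2$, (c) and (d) fail with probabilities at most $q$ and $2^nq$. The total is less than $\eta$.

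Now assume (a)–(d). By (a) and (b), $\hat L\le(1+\xi)L$. By (c), $\hat L\ge(1-\xi)L$. In particular, $\lambda\ge(1-0.6\gamma)L$. If $\hat T\not\subseteq T_0$, then $w(\hat T)\ge1$, and (b) gives
$$\Delta_\lambda(\hat T)-\Delta_\lambda(\hat T\cap T_0)\ge\lambda w(\hat T)-|\hat T\setminus T_0|>0.$$
This contradicts minimality, so every selected row is a codeword.

The definition of $\hat L$ gives
$$|T|-\lambda\,\mathrm{rk}_d(Y_T)\le(\gamma/2)|T|\quad\text{for every }T.\tag{6}$$
Comparing $\hat T$ with $T_0$, we obtain
$$\frac\gamma2|\hat T|\ge|T_0|-\lambda r\ge\big[1-\xi-(1-\gamma/2)(1+\xi)\big]Lr\ge0.3\gamma Lr.$$
Thus $|\hat T|\ge0.6Lr$. By (d), the selected rows lie in no hyperplane of $\mathcal C$, so they span $\mathcal C$. ∎

A small block erasure probability makes $\nu_\varepsilon$ small at any slightly lower erasure rate.

**Lemma 5.** *If $\mathcal C$ has block erasure probability $q<1$ on $\mathrm{BEC}(\varepsilon')$, then for $0<\varepsilon<\varepsilon'$,*
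$$\nu_\varepsilon\le\frac{q}{4(1-q)(\varepsilon'-\varepsilon)}.$$

*Proof.* At any erasure rate $x\le\varepsilon'$ we have $\Pr(\nu(I)>0)\le q$. Cauchy–Schwarz gives $\nu_x^2\le q\,\mathbb E\,\nu(I)^2$, so $\operatorname{Var}\nu(I)\ge\nu_x^2(1-q)/q$. Adding a coordinate to $I$ raises $\nu(I)$ by $0$ or $1$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\nu(I)\le x(1-x)\sum_i\mathbb E\big[\nu(I\cup\{i\})-\nu(I\setminus\{i\})\big]=x(1-x)\frac{d\nu_x}{dx}.$$
Hence $-\frac d{dx}(1/\nu_x)\ge4(1-q)/q$. Integrate from $\varepsilon$ to $\varepsilon'$. ∎

Call a sequence of codes *$(R,\varepsilon_0)$-resilient* if its rate tends to $R\in(0,1)$ and its block erasure probability tends to zero on $\mathrm{BEC}(\varepsilon)$ for every $\varepsilon<\varepsilon_0$, where $\varepsilon_0>0$. The erasure capacity bound gives
$$\kappa:=(1-R)/\varepsilon_0\ge1.$$
Codes of relative distance at least $\delta$ qualify with $\varepsilon_0=\delta$. Typical random linear codes qualify with $\kappa=1$. So do Reed–Muller codes [18], in any order of the coordinates.

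**Corollary 1.** *Consider an $(R,\varepsilon_0)$-resilient sequence, and allow $p$ and $d$ to depend on $n$.*

*(a) Fix $\zeta>0$ and $0<\gamma<\zeta/(2+\zeta)$. Suppose that*
$$D/r\ge(1-p)^{-(1+\zeta)\kappa n}.\tag{7}$$
*Then, for large $n$, Algorithm 1 returns $\mathcal C$ with probability at least $1-e^{-n}$ from $N=\lceil1800\gamma^{-2}nD\rceil$ words, in time $D^{O(1)}$.*

*(b) There is $p_0>0$ such that, for $p\le p_0$, this is achieved with time and number of words at most*
$$\mathrm{poly}(n)\,(1/p)^{O(np)}.$$
*Here $p_0$ and the implied constants depend only on $R$ and $\varepsilon_0$.*

*Proof.* (a) Since $\kappa n/m\to1/\varepsilon_0$, we can fix $\varepsilon<\varepsilon_0$ with $(1+\zeta)\kappa n/m\ge(1+\zeta/2)/\varepsilon$ for large $n$. Then (7) gives
$$1+\beta\ge(1+\tau)^{1+\zeta/2}\ge1+(1+\zeta/2)\tau.$$
By Lemma 5, $\nu_\varepsilon\to0$. Conditions 1 and 2 of Theorem 1 therefore hold for large $n$. Condition 3 holds with $\eta=e^{-n}$, because (7) implies $r/\mu\le D$.

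(b) For $d\le k/4$, comparison with a geometric series gives $V(k,d)\le e^{2d/k}\binom kd$. Also $\binom nd/\binom kd\ge(n/k)^d$. Hence
$$\ln(D/r)\ge d\,\big(\ln(n/k)-2/k\big).$$
Take
$$d=\Big\lceil\frac{2\kappa n\ln(1/(1-p))}{\ln(1/R)}\Big\rceil.$$
For small enough $p_0$ and large $n$, this is at most $k/4$ and satisfies (7) with $\zeta=1/2$. If $np<1$, then $d=O(1)$. Otherwise $d=\Theta(np)$, and $D\le(en/d)^d=(1/p)^{O(np)}$. ∎

**Remark 1.** Algorithm 1 does not use the values of $k$ or $p$. It needs only a degree satisfying (7). ∎

### C. Limits on the Degree and the Running Time

When $\kappa=1$, the next result shows that the exponent in (7) is sharp for this decoder.

**Proposition 2.** *Consider an $(R,\varepsilon_0)$-resilient sequence with $p\le\varepsilon_0/3$. Suppose $D/r\le(1-p)^{-(1-\zeta)n}$ for a fixed $\zeta>0$. Then, for each large $n$ and every $\gamma$, Algorithm 1 fails with probability tending to one as $N\to\infty$.*

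*Proof.* Take $\varepsilon=0.9\varepsilon_0$. Then $(1-p)^{1/\varepsilon}\ge1-p/\varepsilon>1/2$, so $\tau<1$. Lemma 4 with $S=\{0\}$ and Lemma 5 give, for large $n$,
$$P(\mathcal C)\le(1-p)^{n-\nu_\varepsilon/\varepsilon}<r/D.$$
Thus $\omega<1/D$. By Lemma 1 and the law of large numbers, all nonempty $T\subseteq T_0$ satisfy $|T|/\mathrm{rk}_d(Y_T)\le N(\omega+o(1))$ as $N\to\infty$. But $\hat L\ge N/D$. So, with probability tending to one, a set $U$ attaining $\hat L$ includes a row outside $\mathcal C$.

Submodularity and the minimality of $\hat T$ give $\Delta_\lambda(\hat T\cap U)\le\Delta_\lambda(U)$. Inequality (6) is an equality for $U$, so applying it to $\hat T\cap U$ forces $|\hat T\cap U|\ge|U|$. Hence $U\subseteq\hat T$ and $\hat{\mathcal C}\ne\mathcal C$. ∎

For example, let $\kappa=1$ and $p=t/n$ for fixed $t$, and suppose $t/\ln(1/R)$ is not an integer. The least degree that works is then exactly $\lceil t/\ln(1/R)\rceil$.

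A standard hybrid argument limits every reconstruction algorithm.

**Proposition 3.** *Let $X$ be a uniform $k\times n$ matrix, with $1\le k<n$ and $n\ge3$. Suppose an algorithm outputs $\langle X\rangle$ from $N$ noisy codewords in time $\mathsf T$, with probability at least $1/2$. Then, given $X$, one can distinguish a single noisy codeword from a uniform word with advantage at least $1/(4N)$, in time $\mathsf T+N\,\mathrm{poly}(n)$.*

*Proof.* Put the challenge in a uniformly chosen row. Fill the earlier rows with fresh noisy codewords and the later rows with uniform words. Accept if the algorithm returns $\langle X\rangle$. When all rows are uniform, its output is independent of $X$ and is correct with probability at most $2^{-k(n-k)}\le1/4$. The $N$ differences between consecutive hybrids therefore sum to at least $1/4$. ∎

At a fixed rate, the usual exponential hardness assumption for this decision problem is that time divided by advantage is $2^{\Omega(np)}$ (see [19] for the cost of known decoders). Under it, reconstruction needs time $2^{\Omega(np)}/\mathrm{poly}(n)$. The exponent in Corollary 1 is then optimal up to a factor $O(\log(1/p))$.

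**Remark 2.** The erasure hypothesis cannot simply be dropped without progress on LPN. Take the code $\{(u,s\cdot u)\}$ of length $n/2$, where $s$ has linear weight, and append $n/2$ zeros. Its rate tends to $1/2$, and reconstructing it at $p=1/n$ is LPN with constant noise. ∎

## IV. A Decoder for Bounded-Weight Errors

We now turn to the error model of [1, Theorems 2 and 3]. Every row may have up to $t\ge1$ arbitrary errors, so selecting rows is no longer enough. Instead, we use the lift to test whether a word is near the unknown code. The test lets us add many received words while keeping the accumulated error small.

**Definition 2.** For $a\ge2t$, the code $\mathcal C$ is *$(t,a,d)$-separating* if $\mathrm{cl}_d(\mathcal C+B_{2t})$ contains no word $e$ with $a<|e|\le2(a+t)$.

**Algorithm 2.** *Input:* $Y$, the parameters $t,a,d$, and $\eta\in(0,1)$.

1. Let $\Gamma=\mathrm{cl}_d\big(\bigcup_i(y_i+B_t)\big)$. Membership in $\Gamma$ is tested by Gaussian elimination.
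2. Define $\mathrm{Round}(x)$ as the lexicographically first point of $\Gamma\cap(x+B_{a+t})$, or as $x$ if there is none.
3. For $u\in\mathbb F_2^N$, define $f(u)=x_N$, where $x_0=0$ and $x_i=\mathrm{Round}(x_{i-1}+u_iy_i)$.
4. Draw $\ell=\lceil50\ln(Nn/\eta)\rceil$ independent uniform vectors $u$. Let row $i$ of $\hat U$ be the coordinatewise majority of the $\ell$ words $f(u+\mathbf 1_i)+f(u)$.
5. Return $\hat U$ and $\hat{\mathcal C}=\langle\hat U\rangle$.

The function $f$ is evaluated only where step 4 needs it. The running time is polynomial in $N$, $D$, $V(n,a+t)$ and $\log(1/\eta)$.

### A. Guaranteed Recovery

**Theorem 2.** *Suppose the following conditions hold.*

1. *Sufficient lifted rank: $\mathrm{rk}_d(\{c_1,\dots,c_N\})=r$.*
2. *Bounded errors: every row of $E$ has weight at most $t$.*
3. *Separation: $\mathcal C$ is $(t,a,d)$-separating.*

*Then, with probability at least $1-\eta$ over the choices in step 4, $\hat U$ agrees with $AX$ outside a set of fewer than $5a$ columns. In that case $d_s(\hat{\mathcal C},\mathcal C)<10a$. Condition 1 holds with probability at least $1-\eta$ whenever $N\ge r\ln(r/\eta)$.*

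*Proof.* We have $c_i\in y_i+B_t\subseteq\mathcal C+B_{2t}$. Together with Condition 1, this gives
$$\mathcal C\subseteq\Gamma\subseteq\mathrm{cl}_d(\mathcal C+B_{2t}).\tag{8}$$
By (F2), the last set is invariant under translation by codewords.

Fix $u$ and put $s_i=\sum_{l\le i}u_lc_l$. We claim that $|x_i+s_i|\le a$ for all $i$. This holds for $i=0$. If it holds for $i-1$, then $x_{i-1}+u_iy_i$ is within distance $a+t$ of $s_i\in\Gamma$. Rounding therefore finds a point $x_i\in\Gamma$, and $|x_i+s_i|\le2(a+t)$. By (8), $x_i+s_i\in\mathrm{cl}_d(\mathcal C+B_{2t})$. Condition 3 now gives $|x_i+s_i|\le a$.

It follows that
$$f(u)=uAX+z(u),\qquad |z(u)|\le a\quad\text{for every }u\in\mathbb F_2^N.$$
Let $J$ be the set of coordinates $j$ with $\Pr_u(z_j(u)=1)>1/5$. These probabilities sum to at most $a$, so $|J|<5a$.

Both $u$ and $u+\mathbf 1_i$ are uniform. So, for $j\notin J$, the bit $f_j(u+\mathbf 1_i)+f_j(u)$ equals $(AX)_{ij}$ with probability at least $3/5$. By Hoeffding's inequality, the majority fails with probability at most $e^{-\ell/50}\le\eta/(Nn)$. A union bound proves the first assertion.

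Condition 1 implies $\langle AX\rangle=\mathcal C$. Hence $\hat{\mathcal C}+\mathbb F_2^J=\mathcal C+\mathbb F_2^J$. Both codes have codimension at most $|J|$ in this space, so $d_s(\hat{\mathcal C},\mathcal C)\le2|J|$.

Finally, suppose the codewords drawn so far have lifted rank $j$. By Lemma 1 applied to their closure, the next codeword raises the rank with probability at least $1-j/r$. The expected rank deficiency after $N$ words is thus at most $r(1-1/r)^N\le\eta$. ∎

### B. Codes That Are Separating

**Theorem 3.** *(a) Every code of minimum distance greater than $8t$ is $(t,2t,d)$-separating for*
$$d=\lfloor\log_2V(n,2t)\rfloor+1.$$

*(b) Every code of minimum distance at least $\delta n>16t$ is $(t,2t,d)$-separating for*
$$d=\min\Big\{n,\ (2t+1)\binom{\lceil4t/\delta\rceil}{2t}\Big\}.$$

*(c) For each $\sigma\in(0,1)$ there is $\alpha>0$ with the following property. If $\sigma n\le m<n$ and $t\le\alpha n$, then the kernel of a uniform $m\times n$ matrix is $(t,5t,12t)$-separating with probability $1-O_\sigma(1/n)$.*

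*Proof.* For (a) and (b), fix $e$ with $2t<|e|\le6t$. It suffices to find a polynomial of the stated degree that vanishes on $\mathcal C+B_{2t}$ and equals $1$ at $e$.

(a) For $z\in B_{2t}$, the word $e+z$ is nonzero and has weight at most $8t$, so it is not a codeword. Choose $h_1,\dots,h_d$ independently and uniformly from $\mathcal C^\perp$. The expected number of $z\in B_{2t}$ with $h_l\cdot(e+z)=0$ for all $l$ is $V(n,2t)2^{-d}<1$. For some choice there is no such $z$. Then $\prod_l(1+h_l\cdot(x+e))$ is the required polynomial.

(b) Partition $[n]$ into $\lceil4t/\delta\rceil$ blocks of nearly equal size. Let $U$ range over unions of $2t$ blocks, and let $j$ range over a fixed set of $2t+1$ coordinates in the support of $e$. We have
$$|U\cup\operatorname{supp}e|\le\delta n/2+8t<\delta n.$$
The dual code realizes every pattern on a set smaller than the minimum distance. So there is $h_{U,j}\in\mathcal C^\perp$ that equals $1$ at $j$ and $0$ on the rest of $U\cup\operatorname{supp}e$.

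The product $\prod_{U,j}(h_{U,j}\cdot x)$ equals $1$ at $e$. Each $z\in B_{2t}$ is supported in some $U$ and is zero at some $j$. The corresponding factor vanishes on $\mathcal C+z$. Reducing the product to multilinear form makes its degree at most $n$ as well.

(c) Put $d=12t$, and let $H_1,H_2$ be disjoint sets of $\lfloor m/2\rfloor$ rows of the random matrix. Call $e$ *bad for $H_l$* if $H_le\in\mathrm{cl}_d(H_lB_{2t})$. By (F2), every word in $\mathrm{cl}_d(\mathcal C+B_{2t})$ is bad for both. For fixed $e$ these two events are independent. By symmetry, their common probability $\pi_w$ depends only on $w=|e|$.

Let $s=\lfloor m/4\rfloor$. We may assume that $n$ is large and $\alpha$ is small, so that $s\ge\sigma n/5\ge d$. The first $s$ columns of $H_1$ are independent except with probability at most $2^{-s}$. When they are independent, (F2) and (F3) show that the words of weight $w\le d$ supported on $[s]$ have syndromes with independent lifts. At most $V(n,2t)$ of these words can then be bad for $H_1$. Consequently,
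$$\pi_w\le V(n,2t)\Big/\binom sw+2^{-s}.$$
The probability that separation fails is at most
$$\sum_{5t<w\le12t}\binom nw\pi_w^2\le2\sum_{5t<w\le12t}\Big(\frac{en}{2t}\Big)^{4t}\Big(\frac{enw}{s^2}\Big)^w+2V(n,12t)\,4^{-s},$$
where $e$ now denotes the base of the natural logarithm. For small $\alpha$, we have $enw/s^2=O_\sigma(t/n)\le1$. The first term is then at most $14t(Kt/n)^t$ for a constant $K=K(\sigma)$, which is $O_\sigma(1/n)$ once $K\alpha\le1/2$. The second term is exponentially small for small $\alpha$. ∎

**Corollary 2.** *Let the codewords be independent and uniform, and let an adversary change up to $t$ bits of each. With probability at least $1-2e^{-n}$, Algorithm 2 recovers all the codewords outside a common set of coordinates, with the following bounds.*

| Codes | Time and number of words | Coordinates lost |
|---|---|---|
| Every code of distance $>8t$ | $2^{O(t\log^2(n/t))}$ | $<10t$ |
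| Every code of distance $\ge\delta n>16t$, with $t,\delta$ fixed | $\mathrm{poly}(n)$ | $<10t$ |
| Random codes as in Theorem 3(c), except with probability $O_\sigma(1/n)$ | $(n/t)^{O(t)}$ | $<25t$ |

*Proof.* Apply Theorems 2 and 3 with $\eta=e^{-n}$ and $N=\lceil D\ln(D/\eta)\rceil$, and use $V(n,d)\le(en/d)^d$. In the first row, $t\le d=O(t\log(n/t))$. ∎

**Remark 3.** No decoder can guarantee the loss of fewer than $t$ coordinates. The adversary can set the first $t$ bits of every word to zero, which hides the linear functions they carried. If a family of candidates with minimum subspace distance at least $20a$ is available, the candidate nearest to $\hat{\mathcal C}$ is exactly $\mathcal C$. In the language of [1] and [8], Algorithm 2 replaces a row-sparse error matrix of arbitrary rank by one of rank $O(t)$, to which ordinary subspace decoding applies. ∎

## V. Conclusion and Future Work

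Reconstruction at low noise does not require sparse parity checks or a list of candidates. With a constant average number of BSC errors per word, codes with limiting rate in $(0,1)$ and a positive erasure threshold can be recovered exactly in polynomial time. With a constant number of adversarial errors per word, codes of linear distance can be recovered in polynomial time up to a constant number of coordinates.

The guarantees are theoretical. We have not optimized the exponents or run simulations, and the number of received words grows quickly with the noise.

Three questions remain open. The first is whether the factor $\log(1/p)$ in the exponent of Corollary 1 can be removed, which would give polynomial time at $p=O((\log n)/n)$. The second is whether degree $O(t)$ suffices in Theorem 3 for every code of linear distance. The third is whether comparable running times are possible with far fewer received words.

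## References

[1] P. Singh, P. Krishnan and A. Yardi, "Blind identification of channel codes: A subspace-coding approach," arXiv:2601.15903, 2026.

[2] A. Valembois, "Detection and recognition of a binary linear code," *Discrete Appl. Math.*, vol. 111, 2001.

[3] M. Cluzeau and J.-P. Tillich, "On the code reverse engineering problem," *Proc. IEEE ISIT*, 2008.

[4] M. Cluzeau and M. Finiasz, "Recovering a code's length and synchronization from a noisy intercepted bitstream," *Proc. IEEE ISIT*, 2009.

[5] G. Sicot, S. Houcke and J. Barbier, "Blind detection of interleaver parameters," *Signal Processing*, vol. 89, 2009.

[6] K. Carrier and J.-P. Tillich, "Identifying an unknown code by partial Gaussian elimination," *Des. Codes Cryptogr.*, vol. 87, 2019.

[7] A. Blum, A. Kalai and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *J. ACM*, vol. 50, 2003.

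[8] R. Koetter and F. R. Kschischang, "Coding for errors and erasures in random network coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[9] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *Proc. COLT*, 2013.

[10] A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan, "Smoothed analysis in unsupervised learning via decoupling," *Proc. IEEE FOCS*, 2019.

[11] A. Chen, A. De and A. Vijayaraghavan, "Learning a mixture of two subspaces over finite fields," *Proc. ALT*, 2021; arXiv:2010.02841.

[12] Y. Dodis, Y. T. Kalai and S. Lovett, "On cryptography with auxiliary input," *Proc. ACM STOC*, 2009.

[13] S. Arora and R. Ge, "New algorithms for learning in presence of errors," *Proc. ICALP*, 2011.

[14] A. Samorodnitsky, "An improved bound on $\ell_q$ norms of noisy functions," arXiv:2010.02721, 2020.

[15] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

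[16] Z. Nie and A. Y. Wang, "Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry," *J. Combin. Theory Ser. A*, vol. 134, 2015.

[17] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory Ser. B*, vol. 80, 2000.

[18] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[19] R. Canto Torres and N. Sendrier, "Analysis of information set decoding for a sub-linear error weight," *Proc. PQCrypto*, 2016.
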